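\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of convergence of intention learning \\
for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kitaoka and Eto that
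Wasserstein inverse reinforcement learning for multi-objective optimization
converges. The proof expands two squared norms and quotes no result from convex
analysis. One expansion is the classical one for a subgradient step, which we
use at a single iteration. The other comes from inversion in a sphere and
replaces the variational inequality for the projection.
\end{abstract}

\section{Introduction}

To automate a task such as shift scheduling by mathematical optimization, one
has to decide how much each of several competing objectives matters. Good
weights are hard to choose by hand, while records of good decisions are often
available. Inverse reinforcement learning (IRL) \cite{NR00} uses such records,
made by an expert, to learn a reward function.

Wasserstein inverse reinforcement learning (WIRL) is a method of this kind due
to Eto; see \cite[\S 2]{KE23}. Its version for multi-objective optimization is
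called intention learning. It repeatedly solves the optimization problem with
the current weights, and corrects the weights by the difference between the
expert's actions and its own.

Kitaoka and Eto proved that the best loss found by intention learning tends to
the minimum loss \cite[Theorem 4.12]{KE23}. They show that the loss is convex
and Lipschitz, compute a subgradient, and identify the algorithm with the
projected subgradient method. They then quote an error bound for that method,
together with the fact that the bound tends to zero \cite{BXM03}. The shortest
earlier route that we know replaces the error bound by a classical argument by
contradiction \cite{Pol67,CL93,NB01}. Both routes rest on the theory of
projection onto a convex set. There one first obtains a variational inequality
by a passage to the limit, and then deduces an inequality between distances.

In this paper, we prove the theorem in full from the definition of the
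algorithm. We handle the projection by one identity: if projecting a point
moved it away from some point of the convex set, then inversion in a sphere
would produce a point of the set nearer than the nearest one. The theorem then
follows from one chain of inequalities at one iteration. Compared with
\cite{KE23}, most of the intermediate statements disappear. Compared with the
shortest classical route, the saving is modest and lies in the projection step.
We keep the classical idea of following the squared distance to a fixed
parameter, and we claim no new mechanism of convergence.

In \S\ref{sec:setting}, we describe the loss and the algorithm.
In \S\ref{sec:proof}, we give the whole proof.
In \S\ref{sec:examples}, we list some cases covered by the theorem.
In \S\ref{sec:related}, we credit the ingredients and compare the proofs step
by step.

\section{WIRL for multi-objective optimization}\label{sec:setting}

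We use the setting of \cite[\S\S 3--4]{KE23}. Let $\mathcal{H}$ and
$\mathcal{H}'$ be real inner product spaces, possibly infinite-dimensional or
incomplete, and write $\phi^{\intercal}a$ for the inner product of
$\mathcal{H}$. Fix a closed convex set $\Phi\subset\mathcal{H}$ of parameters,
a set $\mathcal{A}'\subset\mathcal{H}'$, and a continuous map
$h\colon\mathcal{A}'\to\mathcal{H}$. Each state $s$ in a set $\mathcal{S}$ has
a non-empty compact feasible set $X(s)\subset\mathcal{A}'$. A \textbf{solver} is
any choice of
\begin{equation}\label{eq:solver}
    a(\phi,s)\in\argmax_{a\in h(X(s))}\phi^{\intercal}a
    \qquad(\phi\in\Phi,\ s\in\mathcal{S}).
\end{equation}
The expert's data are arbitrary pairs
$(s^{(n)},a^{(n)})\in\mathcal{S}\times\mathcal{H}$, $n=1,\dots,N$.

\begin{definition}\label{defi:loss}
For $\phi\in\Phi$, we define the mean difference of actions and the loss by
\[
    g(\phi):=\frac1N\sum_{n=1}^N\bigl(a(\phi,s^{(n)})-a^{(n)}\bigr),
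    \qquad
    F(\phi):=\phi^{\intercal}g(\phi).
\]
\textbf{Intention learning} with learning rate
$\{\alpha_k\}_k\subset\mathbb{R}_{>0}$ is Algorithm~\ref{alg:intention}, where
$\Proj_\Phi(y)$ is the point of $\Phi$ nearest to $y$.
\end{definition}

\begin{algorithm}[ht]
\caption{Intention learning \cite[Algorithm 1]{KE23}}\label{alg:intention}
\begin{algorithmic}[1]
    \STATE choose $\phi_1\in\Phi$
    \FOR{$k=1,\dots,K-1$}
        \STATE $\phi_{k+1}\leftarrow
               \Proj_\Phi\bigl(\phi_k-\alpha_k g(\phi_k)\bigr)$
    \ENDFOR
    \RETURN $\phi_K^{\mathrm{best}}\in
             \argmin_{\phi\in\{\phi_1,\dots,\phi_K\}}F(\phi)$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The nearest points in line 3 exist whenever $\Phi$ is complete, for instance
when $\mathcal{H}$ is a Hilbert space. In general, their existence is part of
the premise that the algorithm produces a sequence, here as in \cite{KE23}.
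\end{remark}

\section{A proof of the convergence theorem of intention learning}
\label{sec:proof}

We need one lemma. Its statement is well known, and we prove it by inversion.

\begin{lemma}\label{lem:projection}
If $p=\Proj_\Phi(y)$ and $u\in\Phi$, then $\|p-u\|\le\|y-u\|$.
\end{lemma}

\begin{proof}
Translate $\Phi$, $y$ and $p$ so that $u=0$, and suppose that $\|p\|>\|y\|$.
Then $p\ne y$ and $t:=\|y\|^2/\|p\|^2\in[0,1)$. By convexity, $tp\in\Phi$.
Since $\|tp\|^2=t\|y\|^2$ and $\|y\|^2=t\|p\|^2$, we have
\begin{equation}\label{eq:inversion}
    \|tp-y\|^2
    = t\|y\|^2-2t\,p^{\intercal}y+t\|p\|^2
    = t\|p-y\|^2 .
\end{equation}
Thus $tp$ is strictly nearer to $y$ than $p$ is, a contradiction.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.12]{KE23}}]\label{theo:main}
In the setting of \S\ref{sec:setting}, assume that
\[
    \lim_{k\to\infty}\alpha_k=0,\qquad\sum_{k=1}^\infty\alpha_k=\infty .
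\]
Then, for every $u\in\Phi$ and $\varepsilon>0$, there is a positive integer $K$
such that
\[
    F(\phi_k^{\mathrm{best}})-F(u)<\varepsilon
    \qquad\text{for all }k\ge K .
\]
In particular, if $F$ attains its minimum on $\Phi$, then
$F(\phi_k^{\mathrm{best}})-\min_{\phi\in\Phi}F(\phi)<\varepsilon$ for all
sufficiently large $k$.
\end{theorem}

\begin{proof}
Put $g_k:=g(\phi_k)$ and $d_k:=\|\phi_k-u\|^2$. The vectors $g_k$ are bounded,
because the $N$ sets $h(X(s^{(n)}))$ are compact. By \eqref{eq:solver}, we have
$u^{\intercal}a(\phi_k,s^{(n)})\le u^{\intercal}a(u,s^{(n)})$ for each $n$, and
so $u^{\intercal}g_k\le F(u)$.

Infinitely many $k$ satisfy $d_{k+1}-d_k>-\varepsilon\alpha_k$, since otherwise
$\sum_k\alpha_k=\infty$ would force $d_k$ below zero. As $\alpha_k\to0$, one of
them, say $K$, also satisfies $\alpha_K\|g_K\|^2\le\varepsilon$. By
Lemma~\ref{lem:projection},
\begin{align*}
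    -\varepsilon\alpha_K
    < d_{K+1}-d_K
    &\le \|\phi_K-\alpha_Kg_K-u\|^2-\|\phi_K-u\|^2\\
    &= 2\alpha_K\bigl(u^{\intercal}g_K-\phi_K^{\intercal}g_K\bigr)
       +\alpha_K^2\|g_K\|^2\\
    &\le 2\alpha_K\bigl(F(u)-F(\phi_K)\bigr)+\varepsilon\alpha_K .
\end{align*}
Dividing by $2\alpha_K$ gives $F(\phi_K)-F(u)<\varepsilon$. Finally,
$F(\phi_k^{\mathrm{best}})\le F(\phi_K)$ for all $k\ge K$.
\end{proof}

\begin{remark}
The last sentence of Theorem~\ref{theo:main} is \cite[Theorem 4.12]{KE23}.
Since $u$ is arbitrary, we also obtain
$F(\phi_k^{\mathrm{best}})\to\inf_{\phi\in\Phi}F(\phi)$ when the infimum is not
attained or equals $-\infty$. This extension is familiar for subgradient
methods \cite{CL93,NB01}.
\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}[mixed integer linear and quadratic programming]
Let each $X(s)\subset\mathbb{R}^d$ be a non-empty finite union of polytopes.
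Theorem~\ref{theo:main} covers both examples of \cite[\S 5]{KE23}. In the linear
one, $h(x)=x$ and $\Phi$ is the probability simplex. In the quadratic one,
$\mathcal{H}$ consists of pairs $(A,b)$ of a symmetric matrix and a vector, with
inner product $\Tr(AA')+b^{\intercal}b'$, and $h(x)=(-xx^{\intercal},-x)$. The
set $\Phi$ is given by $A\succeq0$, $\Tr A=1$ and $\|b\|_\infty\le b_0$.
\end{example}

\begin{example}[piecewise linear convex minimization]\label{exa:piecewise}
Let $C\subset\mathbb{R}^d$ be non-empty, closed and convex, and let
$\ell(z)=\max_{1\le i\le m}(v_i^{\intercal}z+c_i)$. Take $N=1$, $a^{(1)}=0$,
the identity of $\mathbb{R}^{d+1}$ as $h$, and
\[
    \Phi=C\times\{1\},\qquad X(s^{(1)})=\{(v_1,c_1),\dots,(v_m,c_m)\}.
\]
Then $F(z,1)=\ell(z)$. Algorithm~\ref{alg:intention} becomes
$z_{k+1}=\Proj_C(z_k-\alpha_kv_{i_k})$, where $i_k$ attains the maximum at
$z_k$. Hence every proof of Theorem~\ref{theo:main} also proves the classical
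convergence theorem of the projected subgradient method for such functions.
\end{example}

\section{Related work}\label{sec:related}

\subsection*{Convergence of inverse optimization}

In inverse optimization, $F$ is called the suboptimality loss. The inequality
$u^{\intercal}g_k\le F(u)$ says that $g_k$ is a subgradient of $F$ at $\phi_k$.
This fact is in B\"armann et al.\ \cite[Proposition 3.1]{BMPS18}, who point out
that a subgradient method therefore applies, and in \cite[Lemma 4.8]{KE23}. The
online analysis of \cite{BMPS18} works directly with the optimality of the
solver, as we do, and then applies regret bounds. Sakaue, Bao and Tsuchiya
\cite{SBT25} explain that analysis through Fenchel--Young losses.

Under further assumptions, Kitaoka proved that the minimum is reached exactly
after finitely many iterations for mixed integer linear programs \cite{Kit24},
and gave explicit iteration bounds for integer linear programs \cite{Kit26}. Our
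argument does not address these stronger conclusions.

\subsection*{The projected subgradient method}

Convergence for nonsummable diminishing steps goes back to Ermoliev \cite{Erm66}
and Polyak \cite{Pol67}. The arguments closest to our proof of
Theorem~\ref{theo:main} are those of Correa and Lemar\'echal \cite{CL93} and of
Nedi\'c and Bertsekas \cite{NB01}. Their reasoning is that if the objective
stayed a fixed amount above its value at $u$, then the squared distance to $u$
would become negative. Our choice of $K$ is that reasoning in direct form.

The difference lies in Lemma~\ref{lem:projection}. Its usual proof has two
stages. First, one compares $p$ with $p+t(u-p)$, expands, divides by $t$ and
lets $t\downarrow0$. This gives the variational inequality
$(y-p)^{\intercal}(u-p)\le0$. Second, one deduces the lemma, or the
nonexpansiveness of $\Proj_\Phi$, by another expansion or by the
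Cauchy--Schwarz inequality; see \cite[Theorem 3.16 and Proposition 4.16]{BC17}.

We compare $p$ with one explicit point instead. For $y\neq 0$, the point $tp$ in
\eqref{eq:inversion} is the inverse of $p$ in the sphere through $y$ centered at
$u=0$. The identity expresses the similarity of the triangles $(0,y,p)$ and
$(0,tp,y)$, a classical fact of inversive geometry (e.g.\ \cite[Lemma 2]{All}).
We do not know a reference that uses it to prove Lemma~\ref{lem:projection},
although so elementary an argument may have been noticed before.
Table~\ref{tab:comparison} lists the steps of the three proofs.

\begin{table}[ht]
\centering
\caption{Steps used by each proof, including those inside quoted results. The
classical route combines \cite[Proposition 3.1]{BMPS18} with the argument of
\cite{CL93,NB01}, keeping only what the theorem needs.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{lccc}
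\toprule
Step & \cite{KE23} & Classical route & \S\ref{sec:proof}\\
\midrule
Proof that $F$ is convex                          & yes & no  & no\\
Proof that $F$ is Lipschitz                       & yes & no  & no\\
Error bound after $k$ iterations                  & yes & no  & no\\
Proof that the error bound tends to zero          & yes & no  & no\\
Variational inequality, by a limit                & yes & yes & no\\
Distance inequality from the variational one      & yes & yes & no\\
Distance inequality from \eqref{eq:inversion}     & no  & no  & yes\\
Subgradient inequality and a bound on $g_k$       & yes & yes & yes\\
Change of the squared distance in one iteration   & yes & yes & yes\\
Non-negativity of $d_k$ and $\sum_k\alpha_k=\infty$ & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We proved the convergence theorem of Kitaoka and Eto in its original generality
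from the definitions of the solver and of a nearest point. One inversion
identity controls the projection. Any sufficiently late iteration at which the
squared distance to a minimizer falls by less than $\varepsilon\alpha_k$ then
has loss within $\varepsilon$ of the minimum.

The squared distance is the part of the classical proof that remains. By
Example~\ref{exa:piecewise}, a proof without it would also be such a proof for
the projected subgradient method on piecewise linear convex functions. We do not
know one of comparable length.

\end{document}
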